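\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Blessing of Dimensionality for the Distance Profile Distance\\ of Gaussian Location Mixtures}
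\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance profile distance is a tractable lower bound on the Gromov-Wasserstein distance. Hur and Khoo bounded its sampling error by terms of order $n^{-1/d}$ in $\R^d$, and of order $n^{-1/t}$ for mixtures of $t$ rotationally invariant components. We determine how far these bounds can be improved for Gaussian mixtures with identity covariance. For $3 \le t \le d$, we find the worst-case error jointly in $n$, $d$, and the diameter $R$ of the set of centers, up to a factor that depends only on $t$. The exponent $1/t$ is optimal, but for fixed $R$ its coefficient decays polynomially in the dimension. For fixed $R$ and arbitrarily many components, the worst-case error is $O(n^{-1/2})$ if and only if $d \lesssim n \lesssim d^{9/2}$, and its maximum over the dimensions $3 \le d \le n$ is
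\[
\exp\Big(-(1+o(1))\sqrt{\tfrac12 \log n \log\log n}\Big).
\]
The lower bounds responsible for the exponent $9/2$ and for the last rate hold for every $n$-point metric measure space, not only for the empirical one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Objects that are observed in unrelated coordinate systems can be compared through their internal distances. The Gromov-Wasserstein (GW) distance does this by solving a nonconvex quadratic program. A cheaper approach describes each point by its distance profile, which is the law of its distance to a random point of the same object, and transports the profiles of one object to those of the other. The resulting quantity is M\'emoli's third lower bound \cite{memoli2011,memoli2022}. Following Hur and Khoo \cite{hur2023}, we call it the distance profile distance (DPD) and write $\T_1$ for its version of order one.

In applications, an object $\mu$ is replaced by the empirical measure $\hat\mu$ of $n$ samples, and the resulting error is controlled by $\E\,\T_1(\mu,\hat\mu)$. For measures on $\R^d$, \cite{hur2023} bounds this quantity by a term of order $n^{-1/d}$ plus a term of order $\sqrt{d/n}$. When $\mu$ is a mixture of $t$ rotationally invariant components, with Gaussian mixtures as the leading example, Theorem 2 there improves the first term to $O(n^{-1/t})$.\footnote{The revised version of \cite{hur2023} assumes compact support and multiplies the second term by the diameter. Lemma \ref{lem:sampling} gives a replacement for Gaussian components. These exponents are to be read for $d, t \ge 3$.} These results suggest that the DPD is hard to approximate from samples in high dimension, unless there are very few components. However, no matching lower bound is given, and the coefficient of $n^{-1/t}$ is left unspecified.

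Other work does not settle these questions. Sharp or nearly sharp rates are available for GW distances in fixed dimension \cite{zhang2024,leung2026,kato2026}, but lower bounds for GW do not pass to the smaller quantity $\T_1$. Empirical profiles are studied in \cite{dubey2024}, and higher-order profiles are used to tighten the bound on GW in \cite{hur2026}. The DPD is a Wasserstein distance between laws of random probability measures. For such distances, \cite{catalano2024} proves an empirical rate of $O(\log\log n/\log n)$ on bounded Euclidean domains and shows that Dirichlet processes converge more slowly than any power of $n$. The law of a distance profile is much more constrained, because one measure supplies both the base point and the distances.

This paper gives upper and lower bounds for Gaussian mixtures with identity covariance whose centers have diameter at most $R$. Theorem \ref{thm:fixed} determines the worst-case error for $3 \le t \le d$ up to a factor depending only on $t$. It shows that both exponents of \cite{hur2023} are optimal as $n \to \infty$. It also shows that, for fixed $R$, a large ambient dimension \emph{reduces} the term responsible for them. Theorem \ref{thm:many} removes the restriction on the number of components when $R$ is fixed. In that setting, the error is parametric exactly in the window $d \lesssim n \lesssim d^{9/2}$, where the GW error of even a single Gaussian stays bounded away from zero. Moreover, in every dimension $d \ge 3$,
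\[
\exp\Big((1+o(1))\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\Big) + O\Big(\frac{\sqrt d}{\epsilon}\Big)
\]
samples suffice for error $\epsilon$, and the constant in the exponent cannot be lowered.

The upper bounds combine the decomposition of \cite{hur2023} with two established techniques. One is the comparison of Gaussian mixtures through moments \cite{ghosal2001,wu2020,doss2023}. The other is multiscale analysis of empirical transport \cite{dudley1969,fournier2015,weed2019}. The closest precedent for our rates is Lei \cite{lei2020}, who obtains rates of the form $\exp(-c\sqrt{\log n})$ on ellipsoids with geometrically decaying axes. We show that the profiles of a Gaussian mixture essentially lie in such a body, with a decay ratio of order $d^{-1/2}$ for fixed $R$. The main work is to construct mixtures whose profiles fill it. The final step, from small-ball bounds to transport lower bounds, is the classical quantization argument \cite{dudley1969,weed2019}.

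\paragraph{Organization} Section \ref{sec:foundations} introduces the setting. Section \ref{sec:main} states the results and discusses their scope. Proofs are in Appendix \ref{sec:proofs}. They rely on the lemmas of Appendix \ref{sec:lemmas}, which may be read first.

\paragraph{Notation} We write $[k] = \{1,\ldots,k\}$, $a \wedge b = \min\{a,b\}$, $a \vee b = \max\{a,b\}$, and $\mu f = \int f \,\mathrm{d}\mu$. The Euclidean norm is $\|\cdot\|$, the standard basis is $e_1,\ldots,e_d$, and $Z \sim N(0,I_d)$. The Wasserstein-1 distance is $W_1$. Positive constants $c, C$ may change between occurrences. Subscripts indicate their dependence on parameters, and in the appendices constants without subscripts are absolute. The relation $\asymp$ denotes equality up to constant factors.

\section{Foundations: Distance Profiles of Gaussian Mixtures}
\label{sec:foundations}

\subsection{Background: Distance Profile Distance}

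\begin{definition}
Let $(\cX,d_\cX,\mu)$ and $(\cY,d_\cY,\nu)$ be Polish metric spaces equipped with probability measures that have finite first moments. The distance profile $\mu_x$ is the law of $d_\cX(x,X)$ for $X \sim \mu$. With infima over couplings $\gamma$ of $\mu$ and $\nu$, define
\begin{align*}
\T_1(\mu,\nu) &= \inf_\gamma \int W_1(\mu_x,\nu_y)\,\mathrm{d}\gamma(x,y),\\
\mathrm{GW}_1(\mu,\nu) &= \inf_\gamma \iint |d_\cX(x,x') - d_\cY(y,y')|\,\mathrm{d}\gamma(x,y)\,\mathrm{d}\gamma(x',y').
\end{align*}
We call $\nu$ an \emph{$n$-point space} if $\cY$ has at most $n$ points. Its metric and weights are arbitrary.
\end{definition}

The function $\T_1$ is a pseudometric and $\T_1 \le \mathrm{GW}_1$ \cite{memoli2011}. Given $\mu$, put $D(x,x') = W_1(\mu_x,\mu_{x'})$. This is a pseudometric on $\cX$ with $D \le d_\cX$. Let $W_D$ be the optimal transport cost for the cost function $D$. For the empirical measure $\hat\mu$ of i.i.d.\ samples $X_1,\ldots,X_n$ from $\mu$, the triangle inequality gives the decomposition of \cite{hur2023}:
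\begin{equation}
\label{eq:decomposition}
\T_1(\mu,\hat\mu) \le W_D(\mu,\hat\mu) + \frac1n \sum_{i=1}^n W_1(\mu_{X_i},\hat\mu_{X_i}).
\end{equation}

\subsection{Gaussian Mixtures and Their Two Scales}

\begin{definition}
For $R > 0$, let $\cG(d,R,t)$ be the class of probability measures
\[
\mu = \sum_{l=1}^t p_l\, N(\theta_l,I_d) \qquad \text{with} \qquad p_l \ge 0, \quad \max_{l,l'} \|\theta_l - \theta_{l'}\| \le R.
\]
The worst-case errors are
\[
\cE_n(d,R,t) = \sup_{\mu \in \cG(d,R,t)} \E\,\T_1(\mu,\hat\mu), \qquad \cE_n(d,R) = \sup_{t \ge 1} \cE_n(d,R,t).
\]
\end{definition}

A common covariance $\sigma^2 I_d$ reduces to this case by scaling. Two parameters govern the answer:
\begin{equation}
\label{eq:scales}
b = 1 \wedge \frac{R}{\sqrt d}, \qquad s = (1+R)\,b.
\end{equation}
For a sample point $X$, the distances $\|X - \theta_l\|$ to the different centers typically differ by $O(s)$. Given the component of $X$, these differences fluctuate by $O(b)$. When $R$ is fixed, both parameters are of order $d^{-1/2}$.

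\section{Sample Complexity: Upper and Lower Bounds}
\label{sec:main}

\subsection{Fixed Number of Components}

\begin{theorem}
\label{thm:fixed}
Let $3 \le t \le d$, $n \ge 2$, and $R > 0$, and put $v_k = b^{k-1}(s \wedge 1)^{k(k-1)/2}$. Then, with constants depending only on $t$,
\begin{equation}
\label{eq:fixed}
\cE_n(d,R,t) \asymp \frac{\sqrt d}{n} + \frac{1+s}{\sqrt n} + \max_{3 \le k \le t} \Big(\frac{v_k}{n}\Big)^{1/k}.
\end{equation}
Moreover, for each $3 \le k \le t$ there is $\mu \in \cG(d,R,k)$, not depending on $n$, such that $\T_1(\mu,\nu) \ge c_k (v_k/n)^{1/k}$ for every $n$-point space $\nu$.
\end{theorem}

The first term comes from the zero distance between each sample and itself. The second is the error of estimating individual profiles and mixture weights. The third is the cost of representing all profiles by only $n$ of them.

With the other parameters fixed and $n \to \infty$, the rate is $n^{-1/t}$. Hence the exponent in Theorem 2 of \cite{hur2023} is optimal, and taking $t = d$ shows the same for the general exponent $1/d$. The coefficient $v_t^{1/t}$, however, is bounded below only when $R \gtrsim \sqrt d$. It equals $(R/\sqrt d)^{1-1/t}$ for $d^{1/4} \le R \le \sqrt d$, and it decays faster below the transition at $R \asymp d^{1/4}$. For fixed $R$, we have $v_k^{1/k} \asymp d^{-\alpha_k}$, where
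\begin{equation}
\label{eq:alpha}
\alpha_k = \frac{2 + 3 + \cdots + k}{2k} = \frac{k+1}{4} - \frac{1}{2k}.
\end{equation}
For example, with ten components and fixed $R$, the term $n^{-1/10}$ becomes the dominant one only at $n \asymp d^{23}$.

\subsection{Arbitrarily Many Components}

For fixed $R$, essentially the same formula holds without any bound on $t$.

\begin{theorem}
\label{thm:many}
For every $R > 0$ there are $c, C > 0$, depending only on $R$, such that for all $n \ge 2$ and $d \ge 3$,
\begin{align*}
\cE_n(d,R) &\le C\Big(\frac{\sqrt d}{n} + \frac{1}{\sqrt n}\Big) + \max_{3 \le k \le d} C^k n^{-1/k} d^{-\alpha_k},\\
\cE_n(d,R) &\ge c\Big(\frac{\sqrt d}{n} + \frac{1}{\sqrt n}\Big) + \max_{3 \le k \le d} c^k n^{-1/k} d^{-\alpha_k}.
\end{align*}
Moreover, for each $3 \le k \le d$ there is $\mu \in \cG(d,R,2^{k-1})$, not depending on $n$, such that $\T_1(\mu,\nu) \ge c^k n^{-1/k} d^{-\alpha_k}$ for every $n$-point space $\nu$.
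\end{theorem}

The bounds differ by a factor exponential in $k$. This affects only constants when $n$ is polynomial in $d$.

\begin{corollary}
\label{cor:polynomial}
Fix $R > 0$.
\begin{enumerate}
\item[(i)] Along any sequence of pairs $n \ge 2$, $d \ge 4$, we have $\cE_n(d,R) = O(n^{-1/2})$ if and only if $d = O(n)$ and $n = O(d^{9/2})$.
\item[(ii)] Let $\tau_3 = 9/2$ and $\tau_k = (k^2+k+2)/4$ for $k \ge 4$. If $4 \le k \le d$ and $d^{\tau_{k-1}} \le n \le d^{\tau_k}$, then $\cE_n(d,R) \asymp n^{-1/k} d^{-\alpha_k}$, with constants depending only on $R$ and $k$.
\end{enumerate}
\end{corollary}

The first few regimes are as follows. The exponent $1/3$ is skipped.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
range of $n$ & $[d, d^{9/2}]$ & $[d^{9/2}, d^{11/2}]$ & $[d^{11/2}, d^{8}]$ & $[d^{8}, d^{11}]$\\ \hline
order of $\cE_n(d,R)$ & $n^{-1/2}$ & $n^{-1/4}d^{-9/8}$ & $n^{-1/5}d^{-7/5}$ & $n^{-1/6}d^{-5/3}$
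\end{tabular}
\end{center}

The exponential factors also leave the leading constant of the uniform rate unchanged.

\begin{corollary}
\label{cor:uniform}
For fixed $R > 0$, as $n \to \infty$,
\[
\max_{3 \le d \le n} \cE_n(d,R) = \exp\Big(-(1+o(1))\sqrt{\tfrac12 \log n \log\log n}\Big).
\]
This rate is attained in dimension $d = \lceil \sqrt{8\log n/\log\log n}\,\rceil$. The upper bound holds for $d > n$ as well after adding $C_R \sqrt d/n$.
\end{corollary}

Inverting this rate gives the sample size stated in Section \ref{sec:intro}.

\subsection{Scope of the Results}

The following comparisons show that Corollaries \ref{cor:polynomial} and \ref{cor:uniform} depend both on the use of profiles and on the Gaussian components. First, the GW distance, measured in the same units, needs exponentially many points.

\begin{proposition}
\label{prop:GW}
There is an absolute constant $c > 0$ such that $\mathrm{GW}_1(N(0,I_d),\nu) \ge c\,n^{-1/d}$ for all $n, d \ge 1$ and every $n$-point space $\nu$.
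\end{proposition}

Second, rotational invariance of the components is not enough. Point masses are rotationally invariant, and for their mixtures the uniform rate is only logarithmic.

\begin{proposition}
\label{prop:log}
Let $n \ge 2$. Every space of diameter at most one satisfies $\E\,\T_1(\mu,\hat\mu) \le C/\log n$. Conversely, there is a finitely supported $\mu$ of diameter at most one, in Euclidean dimension at most $C\log n$, such that $\T_1(\mu,\nu) \ge c/\log n$ for every $n$-point space $\nu$. The constants are absolute.
\end{proposition}

\begin{remark}[Size of the signal]
For fixed $R \ge 2$, the $\T_1$-diameter of $\bigcup_t \cG(d,R,t)$ is of order $d^{-1/2}$. The upper bound follows from \eqref{eq:h} and Lemma \ref{lem:moments} by comparison with $N(0,I_d)$, and the lower bound from \eqref{eq:meangap}. Thus the error $n^{-1/2}$ is negligible relative to this diameter once $n \gg d$. At the end of the parametric window it is $d^{-9/4}$.
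\end{remark}

\begin{remark}[Two samples]
By the triangle inequality, our upper bounds also control $\E|\T_1(\hat\mu,\hat\nu) - \T_1(\mu,\nu)|$ when both measures belong to the class and both samples have size $n$. Conversely, for independent samples $\hat\mu,\hat\mu'$ from the same $\mu$,
\[
\T_1(\hat\mu,\hat\mu') \ge \frac1n \sum_i \min_j W_1(\mu_{X_i},\hat\mu'_{X_j'}) - \frac1n \sum_i W_1(\mu_{X_i},\hat\mu_{X_i}).
\]
Lemmas \ref{lem:sampling} and \ref{lem:volume}(b) therefore show that the $n$-point lower bounds of both theorems persist for $\E\,\T_1(\hat\mu,\hat\mu')$, after subtracting $C(\sqrt d/n + (1+s)/\sqrt n)$.
\end{remark}

\paragraph{Summary and Insights}
For fixed $R$, the profile at $x$ is determined by the moments of the distances from $x$ to the centers. The mean fluctuates on scale $1$. The $j$-th central moment fluctuates on scale $d^{-j/2}$, up to factors depending on $j$. At resolution $\epsilon$, the number of distinguishable profiles is thus roughly $\epsilon^{-1}\prod_{j=2}^k (d^{-j/2}/\epsilon)$, where $k$ is the last visible moment. The effective dimension is this $k$, which can be far smaller than both $d$ and $t$. For $k = 4$ and $\epsilon = n^{-1/2}$, the count is $n^2 d^{-9/2}$, and it exceeds $n$ precisely when $n > d^{9/2}$.

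\section{Conclusion}

For Gaussian mixtures with identity covariance, the exponents of \cite{hur2023} are optimal in fixed dimension. When the centers have bounded diameter, those exponents do not describe the high-dimensional behavior: the error is parametric for $d \lesssim n \lesssim d^{9/2}$, and the sample complexity is quasi-polynomial in the accuracy, apart from a term $\sqrt d/\epsilon$.

Our lower bounds concern empirical measures and other $n$-point spaces. They do not apply to estimators that fit the Gaussian model and compute the DPD of the fit. We have also not treated unequal covariances, or the joint dependence on $R$ and $t$ when both grow. Proposition \ref{prop:log} indicates that the latter regime behaves differently.

\appendix
\section{Proofs}
\label{sec:proofs}

For $\mu \in \cG(d,R,t)$ and $x \in \R^d$, define
\[
\lambda_l(x) = \|x - \theta_l\|, \qquad \bar\lambda = \sum_l p_l \lambda_l, \qquad \xi_l = \lambda_l - \bar\lambda, \qquad G_x(w) = \sum_l p_l e^{-w\lambda_l(x)^2}.
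\]
Let $A = C_0 s$, where $C_0 \ge 1$ is the absolute constant of Lemma \ref{lem:moments}. For $\xi \in \R^t$, set
\[
\psi_j(\xi) = \frac{2^j}{\sqrt{j!}} \sum_l p_l \xi_l^j, \qquad H(\xi) = 1 + \sum_{j \ge 1} \frac{(4/A)^j}{\sqrt{j!}} \sum_l p_l |\xi_l|^j.
\]
The function $H$ is convex. Using $|a^j - a'^j| \le j(|a|^{j-1} + |a'|^{j-1})|a - a'|$ and $\sqrt j\, 2^{-j} \le 1/2$, we obtain, for $j \ge 2$,
\begin{equation}
\label{eq:psi}
|\psi_j(\xi)| \le A^j H(\xi), \qquad |\psi_j(\xi) - \psi_j(\xi')| \le 4A^{j-1}\big(H(\xi) \vee H(\xi')\big)\|\xi - \xi'\|_\infty.
\end{equation}

Both lower bound constructions use the following window. For $3 \le k \le d$, let $d' = d - k + 1 \ge d/k$ and
\[
\cW = \Big\{x \in \R^d : d' \le \sum_{l \ge k} x_l^2 \le d' + \sqrt d\Big\}.
\]
The central limit theorem gives $\P(Z \in \cW) \ge c$. The $\chi^2_{d'}$ density is at most $C/\sqrt{d'}$ on $[d',\infty)$. Hence, on the event $Z \in \cW$,
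\begin{equation}
\label{eq:density}
\big(Z_1,\ldots,Z_{k-1},\|Z\|^2/\sqrt d\big) \quad \text{has a density bounded by } C\sqrt k.
\end{equation}

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
\emph{Upper bound.} By \eqref{eq:decomposition} and Lemma \ref{lem:sampling}, it suffices to bound $\E W_D(\mu,\hat\mu)$. Let $P_i = N(\theta_i,I_d)$ and $r(n) = n^{-1/2} + \max_{3 \le k \le t}(v_k/n)^{1/k}$. We first show that the empirical measure of $n \ge 1$ samples from $P_i$ satisfies
\begin{equation}
\label{eq:component}
\E W_D(P_i,\hat P_i) \le C_t\, r(n).
\end{equation}
Label the components so that $p_t$ is the largest weight. Put $\bar\xi_l = P_i \xi_l$ and
\[
U = \Big(\bar\lambda - P_i\bar\lambda,\ \frac{\xi_1 - \bar\xi_1}{b},\ \ldots,\ \frac{\xi_{t-1} - \bar\xi_{t-1}}{b}\Big) \in \R^t.
\]
By Lemma \ref{lem:moments}, the $L^{12}(P_i)$ norm of $\|U\|_\infty$ is at most $C_t$. Since $\sum_l p_l \xi_l = 0$,
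\begin{equation}
\label{eq:xiU}
\|\xi(x) - \bar\xi\|_\infty \le tb \max_{j \ge 2}|U_j(x)|, \qquad \|\xi(x) - \xi(x')\|_\infty \le tb \max_{j \ge 2}|U_j(x) - U_j(x')|.
\end{equation}
We apply Lemma \ref{lem:chaining} with $m = t$, $\Lambda = 1$, $\Psi_1 = U_1$, and $K \le C_t$. There are two cases.

If $A > 1$, take $a_j = b$ for $j \ge 2$ and $S = 1 + \|U\|_\infty$. Let $\Psi_j = bU_j$ for $2 \le j \le t$ and $\Psi_j = 0$ for $j > t$. The hypotheses follow from \eqref{eq:xiU} and the first inequality of Lemma \ref{lem:comparison}.

If $A \le 1$, take, for $j \ge 2$,
\[
a_j = bA^{j-1}, \qquad \Psi_j = \psi_j(\xi) - \psi_j(\bar\xi), \qquad S = 8t\,H(\xi)(1 + \|U\|_\infty).
\]
Lemma \ref{lem:moments} and Jensen's inequality give $H(\bar\xi) \le 2$, and Cauchy-Schwarz gives $\|S\|_{L^6(P_i)} \le C_t$. The hypotheses follow from \eqref{eq:psi}, \eqref{eq:xiU}, and the second inequality of Lemma \ref{lem:comparison}. In both cases $a_1 \cdots a_k \le C_t v_k$, which proves \eqref{eq:component}.

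Now sample from $\mu$. Let $n_i$ be the number of points from component $i$, and let $\hat P_i$ be their empirical measure. Then
\[
W_D(\mu,\hat\mu) \le \max_{i,i'} W_D(P_i,P_{i'}) \sum_i \Big|p_i - \frac{n_i}{n}\Big| + \sum_{i : n_i > 0} \frac{n_i}{n} W_D(P_i,\hat P_i).
\]
Coupling $\theta_i + Z$ with $\theta_{i'} + Z$ gives $W_D(P_i,P_{i'}) \le Cs$, by Lemmas \ref{lem:comparison} and \ref{lem:moments}. So the first term has expectation at most $Cs\sqrt{t/n}$. The second has expectation at most $C_t r(n)$, by \eqref{eq:component} and because $n\,r(n)$ is increasing.

\medskip\noindent
\emph{Lower bound: the first two terms.} Let $V = n^{-2}\sum_{i,j}\|X_i - X_j\|$ and $\mathsf m = \E\|X_1 - X_2\|$. Since $W_1$ dominates the difference of means, $\T_1(\mu,\hat\mu) \ge |V - \mathsf m|$.

Take $\mu = N(0,I_d)$, for which $\mathsf m \ge c\sqrt d$. From $\E V = (1 - 1/n)\mathsf m$ we get $\E|V - \mathsf m| \ge c\sqrt d/n$. By homogeneity, $V = \varrho V'$, where $\varrho = (\sum_i \|X_i\|^2)^{1/2}$ is independent of $V'$. The density of $\varrho$ is bounded by an absolute constant. Conditioning on $V'$ therefore gives
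\[
\E|V - \mathsf m| \ge c\,\E V' = c\,\E V/\E\varrho \ge c/\sqrt n.
\]
This suffices if $R < 2$, since then $s \le 3$.

For $R \ge 2$, take $\mu = \frac14 N(0,I_d) + \frac34 N(Re_1,I_d)$. Let $\mathsf m_0 = \E\|\sqrt2 Z\|$ and $\mathsf m_1 = \E\|Re_1 + \sqrt2 Z\|$. The Gaussian Poincar\'e inequality gives $\mathsf m_1^2 \ge R^2 + 2d - 2$, so
\begin{equation}
\label{eq:meangap}
\mathsf m_1 - \mathsf m_0 \ge \sqrt{R^2 + 2d - 2} - \sqrt{2d} \ge cs.
\end{equation}
Let $\hat p$ be the fraction of samples from the first component. The conditional mean of $V$ given the component labels is $(1 - 1/n)\mathsf m_0 + 2\hat p(1 - \hat p)(\mathsf m_1 - \mathsf m_0)$. The variable $\hat p(1 - \hat p)$ is nonconstant for each $n \ge 2$, and it has a nondegenerate normal limit on the scale $n^{-1/2}$. Hence $\inf_a \E|\hat p(1 - \hat p) - a| \ge c/\sqrt n$, and $\E|V - \mathsf m| \ge cs/\sqrt n$.

\medskip\noindent
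\emph{Lower bound: the third term.} Fix $3 \le k \le t$. We may assume $R \le \sqrt d$, since the class increases with $R$ and $v_k = 1$ for $R \ge \sqrt d$. Give weight $1/k$ to each of the centers
\[
\theta_l = r_l e_l, \quad r_l = \frac{Rl}{2k} \quad (l < k), \qquad \theta_k = 0.
\]
Set $y_l = \lambda_l(x)^2/\sqrt d$, so that $y_k = \|x\|^2/\sqrt d$ and $y_l = y_k + (r_l^2 - 2r_l x_l)/\sqrt d$ for $l < k$. Let
\[
E_0 = \{x \in \cW : 1 \le -x_l \le 1 + 1/(2k) \text{ for all } l < k\}.
\]
Then $\P(Z \in E_0) \ge c_k$. On $E_0$, the following hold.
\begin{itemize}
\item Each $y_l$ lies in a fixed subinterval of $[0, C_k\sqrt d]$ of length at most $C_k$.
\item For $l \ne l'$, we have $|y_l - y_{l'}| \ge (R + R^2)/(4k^2\sqrt d) = s/(4k^2)$.
\item By \eqref{eq:density} and an affine change of variables, $y(Z)$ has density at most $C_k b^{-(k-1)}$.
\end{itemize}

For $\tau \in [1,2]$, define
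\[
w_0 = \frac{1}{20k}\Big(\frac1d + \frac{\ii\tau}{\sqrt d}\Big), \qquad \zeta_l = e^{-w_0\sqrt d\, y_l}.
\]
On $E_0$ we have $c_k \le |\zeta_l| \le 1$, and the argument of $\zeta_l$ is $-\tau y_l/(20k)$. We choose $\tau$ to separate these arguments. If $\tau$ is uniform on $[1,2]$, $u \ne 0$, and $0 < \delta < 1$, then
\[
\P\big(\mathrm{dist}(\tau u, 2\pi\mathbb Z) \le \delta(1 \wedge |u|)\big) \le 5\delta.
\]
Indeed, the event is empty for $|u| \le 1$, and otherwise $\tau u$ is uniform on an interval of length $|u| > 1$. Take $\delta = 1/(5k^2)$ and a union bound over pairs. By Fubini's theorem, there are a fixed $\tau$ and a set $E \subset E_0$ with $\P(Z \in E) \ge \P(Z \in E_0)/2$ on which
\begin{equation}
\label{eq:separated}
|\zeta_l - \zeta_{l'}| \ge c_k (s \wedge 1) \qquad (l \ne l').
\end{equation}

Let $B \subset E$ have $D$-diameter at most $\epsilon$, and let $x, x' \in B$. For $i \in [k]$, we have $\Re(iw_0) \ge 4|iw_0|^2$ and $G_x(iw_0) = k^{-1}\sum_l \zeta_l^i$. Lemma \ref{lem:laplace} gives
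\[
\Big|\sum_{l} \zeta_l^i - \sum_l \zeta_l'^{\,i}\Big| \le 2k\epsilon \qquad (i \in [k]).
\]
Suppose that $y_l = y_l'$ for all $l > j$. Then the same bounds hold for the sums over $l \le j$. By Newton's identities, the coefficients of $\prod_{l \le j}(z - \zeta_l)$ and $\prod_{l \le j}(z - \zeta_l')$ differ by at most $C_k\epsilon$. Evaluating at $z = \zeta_j'$ yields $\prod_{l \le j}|\zeta_j' - \zeta_l| \le C_k\epsilon$.

By \eqref{eq:separated}, all factors except the smallest are at least $c_k(s \wedge 1)$. So $\zeta_j'$ is within $C_k\epsilon(s \wedge 1)^{-(j-1)}$ of one of $\zeta_1,\ldots,\zeta_j$. Considering arguments modulo $2\pi$, and recalling that $y_j'$ lies in an interval of length $C_k$, we see that $y_j'$ is confined to a set of measure at most $C_k\epsilon(s \wedge 1)^{-(j-1)}$. Lemma \ref{lem:volume}(a) and the density bound now give
\[
\P(Z \in B) \le C_k\, b^{-(k-1)} \prod_{j=1}^k \frac{\epsilon}{(s \wedge 1)^{j-1}} = \frac{C_k \epsilon^k}{v_k}.
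\]
Lemma \ref{lem:volume}(b) proves the assertion about $n$-point spaces. Applying it to $\nu = \hat\mu$ completes the proof of \eqref{eq:fixed}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:many}}

\begin{proof}
\emph{Upper bound.} The constant in Lemma \ref{lem:sampling} does not depend on $t$, so again it suffices to bound $\E W_D(\mu,\hat\mu)$. Translate so that $\theta_1 = 0$. We apply Lemma \ref{lem:chaining} with $P = \mu$ and $m = d$.

If $A > 1$, then $d \le C_R$. Take $U(x) = x$, $S = 1 + \|x\|$, $a_j = 1$, and $\Lambda = 1$, with $\Psi_j = x_j$ for $j \le d$ and $\Psi_j = 0$ otherwise. This gives $C_R n^{-1/d}$, which is the term $k = d$ up to a constant depending on $R$.

If $A \le 1$, then $A = C_0 R(1+R)/\sqrt d$. Take
\begin{gather*}
U(x) = x/\sqrt d, \qquad \Psi_1 = \bar\lambda - \sqrt d, \qquad \Psi_j = \psi_j(\xi), \quad a_j = A^j \quad (j \ge 2),\\
S = H(\xi) + |\Psi_1| + \|x\|/\sqrt d, \qquad \Lambda = 8d/A.
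\end{gather*}
By Lemma \ref{lem:moments}, $\|S\|_{L^6(\mu)} \le C_R$. Also,
\[
\|\xi(x) - \xi(x')\|_\infty \le 2\|x - x'\| \le 2d\,\|U(x) - U(x')\|_\infty.
\]
The hypotheses therefore follow from Lemma \ref{lem:comparison} and \eqref{eq:psi}. Finally, $(a_1 \cdots a_k)^{1/k} = A^{2\alpha_k} \le C_R^k d^{-\alpha_k}$. The factor $\Lambda \le C_R^d$ enters only for $k = d$. This proves the upper bound.

\medskip\noindent
\emph{Lower bound: construction.} The first two terms were obtained above from $N(0,I_d)$. Fix $3 \le k \le d$, and put
\[
p = \frac{1}{1 + e^{\pi/\sqrt3}}, \qquad \beta_0 = R \wedge e^{-18}, \qquad \beta = \frac{\beta_0}{\sqrt k}, \qquad \eta = \frac{\beta_0}{2\sqrt d}.
\]
Let $\mu$ be the law of $Z + \beta\sum_{l < k}\sigma_l e_l$, where the $\sigma_l$ are independent Bernoulli$(p)$ variables, independent of $Z$. Then $\mu \in \cG(d,R,2^{k-1})$. Writing $u_l = x_l - \beta/2$, we have
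\begin{equation}
\label{eq:product}
G_x(w) = e^{-w\|x\|^2}\prod_{l < k}\big(1 - p + pe^{2\beta w u_l}\big).
\end{equation}
For $l < k$, define the disjoint intervals $I_l = [1 + (l-1)/k,\ 1 + (l - 1/2)/k] \subset [1,2]$, and let
\[
E_1 = \{x \in \cW : u_l \in I_l \text{ for all } l < k\}.
\]
Let $E$ be the union of the $(k-1)!$ disjoint images of $E_1$ under permutations of the first $k-1$ coordinates. Then $\P(Z \in E) \ge c\,(k-1)!\,(c/k)^{k-1} \ge c^k$. The component $N(0,I_d)$ has weight $(1-p)^{k-1} \ge c^k$. On $E$ we have $\|x\|^2 \le 11d$.

\medskip\noindent
\emph{Lower bound: an inverse estimate.} Let $x, x' \in E_1$ satisfy $D(x,x') \le \epsilon$. Suppose $u_l = u_l'$ for $j < l < k$, where $0 \le j \le k-1$, and put $\delta = \max_{l<k}|u_l - u_l'|$. We claim that
\begin{equation}
\label{eq:inverse}
\frac{\big|\|x\|^2 - \|x'\|^2\big|}{\sqrt d} \le 8e^{5k}\epsilon \quad \text{if } j = 0, \qquad\qquad \delta \le 4e^{19k}\eta^{-(j+1)}\epsilon \quad \text{if } j \ge 1.
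\end{equation}
Both left-hand sides are at most one, so we may assume $e^{5k}\epsilon \le 1/2$.

Let $r = \frac14\sqrt{k/d}$, so that $2\beta r = \eta$. Consider the circular arc
\[
\Gamma = \{w : \Re w = 4|w|^2,\ \operatorname{Im} w \ge 0,\ |w| \le r\}.
\]
It is connected and contains a point of every modulus in $[0,r]$. On it, $\Re w \le k/(4d)$. Let $g(z) = \log(1 - p + pe^z) = \sum_{i \ge 1} g_i z^i$. By Lemma \ref{lem:cumulants}, $|g(z)| \le 1$ for $|z| \le 1/2$. Hence \eqref{eq:product} gives $|G_{x'}| \ge e^{-4k}$ on $\Gamma$. Moreover, $G_x/G_{x'} = e^F$, where
\[
F(w) = -w\big(\|x\|^2 - \|x'\|^2\big) + \sum_{i \ge 1} g_i (2\beta w)^i \Delta_i, \qquad \Delta_i = \sum_{l < k}\big(u_l^i - u_l'^{\,i}\big).
\]
Lemma \ref{lem:laplace} gives $|e^F - 1| \le e^{5k}\epsilon \le 1/2$ on $\Gamma$. Since $F(0) = 0$ and $\Gamma$ is connected, $F$ is the principal logarithm of $e^F$ on $\Gamma$. Thus
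\begin{equation}
\label{eq:Fsmall}
\sup_\Gamma |F| \le 2e^{5k}\epsilon.
\end{equation}
If $j = 0$, all $\Delta_i$ vanish, and evaluating at $|w| = r$ proves the claim.

Let $j \ge 1$, and let the maximum defining $\delta$ be attained at $l_0 \le j$. Let $J_l \subset I_l$ be the closed interval with endpoints $u_l$ and $u_l'$. Choose a nonzero real polynomial $q$ of degree at most $j-1$ such that
\[
\int_{J_l} z\,q(z)\,\mathrm{d}z = 0 \qquad \text{for } l \in [j] \setminus \{l_0\},
\]
replacing the condition by $q(u_l) = 0$ when $J_l$ is a point. This is possible because there are only $j-1$ linear conditions. Each condition forces a root $\rho_l \in I_l$, so after scaling $q(z) = \prod_{l \in [j] \setminus \{l_0\}}(z - \rho_l)$.

On $I_{l_0}$ we have $|z - \rho_l| \ge |l - l_0|/(2k)$. Since $a!/(2k)^a \ge e^{-2k}$ for every integer $a \ge 0$, it follows that
\[
|q(z)| \ge \frac{(l_0 - 1)!\,(j - l_0)!}{(2k)^{j-1}} \ge e^{-4k} \qquad (z \in I_{l_0}).
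\]
The antiderivative $\phi$ of $z\,q(z)$ with $\phi(0) = 0$ is a combination of $z^2,\ldots,z^{j+1}$ whose coefficients have absolute sum at most $3^k$. Therefore
\[
3^k \max_{2 \le i \le j+1}|\Delta_i| \ge \Big|\sum_{l<k}\big(\phi(u_l) - \phi(u_l')\big)\Big| = \Big|\int_{J_{l_0}} z\,q(z)\,\mathrm{d}z\Big| \ge e^{-4k}\delta.
\]

Write $F(r\omega) = \sum_{i \ge 1} f_i\omega^i$, so that $f_i = g_i\eta^i\Delta_i$ for $i \ge 2$. Put $M = \max_{i \le 2k}|f_i|$. Since $j + 1 \le k$ and $|g_i| \ge 12^{-i}$, the last display gives
\begin{equation}
\label{eq:Mlarge}
M \ge e^{-9k}\eta^{j+1}\delta \ge e^{-9k}\eta^k\delta.
\end{equation}
On the other hand, $|\Delta_i| \le k\,4^i\delta$ and $|g_i| \le 1$, whence
\[
\sum_{i > 2k}|f_i| \le k\delta(4\eta)^{2k} \le (32\eta^2)^k\delta \le (32e^9\eta)^k M.
\]
Apply Lemma \ref{lem:interpolation} to $\sum_{i \le 2k} f_i\omega^i$ on $\Gamma/r$. Using $(4e)^2 \le e^5$ and \eqref{eq:Fsmall}, we find
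\[
M \le e^{5k}\Big(2e^{5k}\epsilon + (32e^9\eta)^k M\Big).
\]
Our choice of $\beta_0$ ensures $32e^{14}\eta \le 1/2$. Hence $M \le 4e^{10k}\epsilon$, and \eqref{eq:Mlarge} proves \eqref{eq:inverse}.

\medskip\noindent
\emph{Lower bound: conclusion.} Let $B \subset E$ have $D$-diameter at most $\epsilon$. Apply Lemma \ref{lem:volume}(a) to the image of $B \cap E_1$ in the coordinates $(\|x\|^2/\sqrt d, u_1,\ldots,u_{k-1})$. By \eqref{eq:inverse}, this image has volume at most $(8e^{19k}\epsilon)^k\eta^{-(2 + \cdots + k)}$. By symmetry, the same bound holds for each of the $(k-1)!$ pieces of $E$. Together with \eqref{eq:density} and \eqref{eq:alpha}, this gives
\[
\P(Z \in B) \le \big(C^k\eta^{-2\alpha_k}\epsilon\big)^k \le \big(C_R^k d^{\alpha_k}\epsilon\big)^k.
\]
Lemma \ref{lem:volume}(b), with $\kappa \ge c^k$, yields $\T_1(\mu,\nu) \ge c_R^k n^{-1/k}d^{-\alpha_k}$ for every $n$-point space $\nu$.
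\end{proof}

\subsection{Proof of Corollaries \ref{cor:polynomial} and \ref{cor:uniform}}

\begin{proof}
For Corollary \ref{cor:polynomial}(i), the terms $\sqrt d/n$ and $k = 4$ in the lower bound give necessity, since $n^{-1/4}d^{-9/8} = n^{-1/2}(n/d^{9/2})^{1/4}$. Conversely, suppose $n \le Kd^{9/2}$ with $K \ge 1$. For $3 \le k \le d$,
\[
\sqrt n \cdot C_R^k n^{-1/k}d^{-\alpha_k} \le \sqrt K\, C_R^k d^{-(k-4)^2/(4k)} \le \sqrt K\, C_R^k k^{-(k-4)^2/(4k)},
\]
which is bounded uniformly in $k$.

For (ii), write $n = d^\tau$ and $h_j = \tau/j + \alpha_j$. Then
\[
h_{j+1} - h_j = \frac{(j^2 + j + 2)/4 - \tau}{j(j+1)}.
\]
So $h_j$ is minimized at $j = k$ when $\tau \in [\tau_{k-1},\tau_k]$. Also $h_k \le h_4 \le \tau/2$, so the first two terms of the bound are dominated. For $j$ larger than a constant depending on $k$, we have $h_j - h_k \ge j/8$. Then $C_R^j d^{-h_j} \le C_R^j j^{-j/8} d^{-h_k}$, and the prefactor is bounded uniformly in $j$.

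For Corollary \ref{cor:uniform}, let $L = \log n$. Since $\alpha_k \ge k/4$ and $k \le d$, the $k$-th upper term is at most
\[
\exp\Big(-\frac{L}{k} - \frac k4 \log\frac{k}{C_R^4}\Big).
\]
For $k \le \sqrt L/\log L$, this is $O(e^{-\sqrt L\log L})$. For larger $k$, we have $\log(k/C_R^4) \ge (\frac12 - o(1))\log L$. The arithmetic-geometric mean inequality then bounds the term by $\exp(-\sqrt{(\frac12 - o(1))L\log L})$. For the lower bound, take $k = d = \lceil\sqrt{8L/\log L}\,\rceil$. Then $L/k$ and $\alpha_k\log d$ are both $(1 + o(1))\sqrt{L\log L/8}$, and the factor $c_R^k$ is of lower order in the exponent.
\end{proof}

\subsection{Proof of Proposition \ref{prop:GW}}

\begin{proof}
Let $(X,Y)$ be any coupling of $N(0,I_d)$ and $\nu$. Let $\tilde X$ be a conditionally independent copy of $X$ given $Y$, and let $(X',Y')$ be an independent copy of $(X,Y)$. By the triangle inequality, twice the GW cost of the coupling is at least $\E\big|\|X - X'\| - \|\tilde X - X'\|\big|$. Conditioning on $Y$ gives
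\[
\P(\|X - \tilde X\| \le \varrho) \le n \sup_z \P(\|Z - z\| \le \varrho) \le n\big(\sqrt{e/d}\,\varrho\big)^d.
\]
This is at most $1/4$ for $\varrho = \sqrt{d/e}\,n^{-1/d}/4$. Given $X$ and $\tilde X$, the difference $\|X - X'\|^2 - \|\tilde X - X'\|^2$ is Gaussian with standard deviation $2\|X - \tilde X\|$. Its absolute value therefore exceeds $\|X - \tilde X\|$ with probability at least $1/2$. Each of $\|X\|, \|\tilde X\|, \|X'\|$ exceeds $4\sqrt d$ with probability at most $1/16$. Thus, with probability at least $\frac58 \cdot \frac{7}{16}$, the two distances differ by at least $\varrho/(16\sqrt d)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:log}}

\begin{proof}
Classify distribution functions $F$ on $[0,1]$ by the nondecreasing sequence $(\lfloor MF(i/M)\rfloor)_{i=0}^M$. There are at most $4^M$ classes, each of $W_1$-diameter at most $2/M$. Hence $\E W_D(\mu,\hat\mu) \le 2/M + \sqrt{4^M/n}$. The second term of \eqref{eq:decomposition} has expectation at most $n^{-1/2} + n^{-1}$, as in the proof of Lemma \ref{lem:sampling}. Take $M = \lceil\frac14\log_2 n\rceil$.

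For the converse, let $m = \lceil 8\log(2n)\rceil$ and $\eta = 1/(10m)$. Spread mass $1/2$ uniformly on the cube $\{-\eta,\eta\}^m$. Put mass $1/(2m)$ on each anchor $r_l e_l$, where $r_l = 1 + l/m$ and $l \in [m]$. The diameter is at most $3$.

All points $x$ of the cube have the same distribution of distances to the cube. Their squared distances to the anchors are $m\eta^2 + r_l^2 - 2r_l x_l$, which increase with $l$. So, for $x, x'$ in the cube,
\[
D(x,x') = \frac{1}{2m}\sum_l \big|\|x - r_l e_l\| - \|x' - r_l e_l\|\big| \ge \frac{\eta}{3m}\,\#\{l : x_l \ne x_l'\}.
\]
By Hoeffding's inequality, a set of $D$-diameter at most $\eta/12$ contains at most a fraction $e^{-m/8} \le 1/(2n)$ of the cube. Hence $\mu$-mass at least $1/4$ has profile farther than $\eta/24$ from every profile of $\nu$. This gives $\T_1(\mu,\nu) \ge \eta/96$, and we rescale by $1/3$.
\end{proof}

\section{Lemmas}
\label{sec:lemmas}

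We use the notation from the beginning of Appendix \ref{sec:proofs}. Lemmas \ref{lem:comparison}--\ref{lem:chaining} serve the upper bounds, and Lemmas \ref{lem:laplace}--\ref{lem:interpolation} serve the lower bounds.

\begin{lemma}
\label{lem:comparison}
For all $x, x' \in \R^d$,
\begin{align*}
D(x,x') &\le \sum_l p_l|\lambda_l(x) - \lambda_l(x')|,\\
D(x,x') &\le |\bar\lambda(x) - \bar\lambda(x')| + \sup_{j \ge 2}|\psi_j(\xi(x)) - \psi_j(\xi(x'))|.
\end{align*}
\end{lemma}

\begin{proof}
Let $f$ be 1-Lipschitz. Rotational invariance gives
\begin{equation}
\label{eq:h}
\mu_x f = \sum_l p_l\, h(\lambda_l(x)), \qquad h(\lambda) = \E f(\|\lambda e_1 + Z\|).
\end{equation}
The function $h$ is 1-Lipschitz on $\R$, which proves the first inequality by duality. It is also the convolution of a 1-Lipschitz function $h_0$ with the standard normal density. Hence $h^{(j)}(\lambda) = \E[h_0'(\lambda + Z_1)\mathrm{He}_{j-1}(Z_1)]$, where $\mathrm{He}_{j-1}$ is the Hermite polynomial, and $|h^{(j)}| \le \sqrt{(j-1)!}$.

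In $\mu_{x'}f = \sum_l p_l h(\bar\lambda(x') + \xi_l(x'))$, replace $\bar\lambda(x')$ by $\bar\lambda(x)$, at a cost of at most $|\bar\lambda(x) - \bar\lambda(x')|$. Now expand this expression and $\mu_x f$ in Taylor series at $\bar\lambda(x)$. The terms of order zero and one cancel. The terms of order $j \ge 2$ differ by at most $2^{-j}|\psi_j(\xi(x)) - \psi_j(\xi(x'))|$. Summing proves the second inequality.
\end{proof}

\begin{lemma}
\label{lem:moments}
Let $X = \theta_i + Z$. For all $l \in [t]$ and $q \ge 1$,
\[
\big\|\lambda_l(X) - \|Z\|\big\|_{L^q} \le C\sqrt q\,s, \qquad \|\xi_l(X) - \E\xi_l(X)\|_{L^{12}} \le Cb, \qquad \|\bar\lambda(X) - \E\bar\lambda(X)\|_{L^{12}} \le C.
\]
If $C_0$ is a sufficiently large absolute constant, then $\|H(\xi(X))\|_{L^{12}} \le 2$.
\end{lemma}

\begin{proof}
Put $v = \theta_i - \theta_l$ and $g_l(Z) = \|Z + v\| - \|Z\|$, so that $|g_l| \le R$. The event $\Omega = \{\|Z\| < \sqrt d/4\}$ has probability at most $e^{-d/2}$, so $\P(\Omega)^{1/q} \le \sqrt{q/d}$. Outside $\Omega$,
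\[
|g_l| \le 4\big(2|\langle Z,v\rangle| + R^2\big)/\sqrt d.
\]
Thus $\|g_l\|_{L^q} \le \min\{R,\ C\sqrt q\,(R + R^2)/\sqrt d\} \le C\sqrt q\,s$. Since $\xi_l(X) = g_l - \sum_{l'} p_{l'}g_{l'}$, we also have $\|\xi_l(X)\|_{L^q} \le C\sqrt q\,s$.

If $R \le 1$, then $s \le 2b$ and the second bound follows. If $R > 1$, then $b \ge d^{-1/2}$. In this case $\|\nabla g_l\| \le 2(1 \wedge R/\|Z\|)$ has $L^{12}$ norm at most $Cb$, again by splitting on $\Omega$. We use Pisier's inequality \cite{pisier1986}: for Lipschitz $g$, the $L^q$ norm of $g(Z) - \E g(Z)$ is at most $C\sqrt q$ times that of $\|\nabla g(Z)\|$. This gives the second bound. It also gives the third, since $\bar\lambda$ is 1-Lipschitz.

Finally, $j^j \le e^j j!$ implies
\[
\Big\|\sum_l p_l|\xi_l(X)|^j\Big\|_{L^{12}} \le \big(C\sqrt{12j}\,s\big)^j \le \sqrt{j!}\,(A/8)^j
\]
for large $C_0$. Summing over $j$ bounds $H$.
\end{proof}

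\begin{lemma}
\label{lem:sampling}
For $\mu \in \cG(d,R,t)$, we have $\E W_1(\mu_{X_1},\hat\mu_{X_1}) \le C\big(\sqrt d/n + (1+s)/\sqrt n\big)$.
\end{lemma}

\begin{proof}
In $\hat\mu_{X_1}$, replace the atom at zero by $\|X_1 - X_1'\|$, where $X_1' \sim \mu$ is independent. The expected cost is at most $(R + \sqrt{2d})/n \le C(\sqrt d + s)/n$. Given $X_1 = x$, the result is the empirical measure of $n$ independent samples from $\mu_x$.

Let $F$ be the distribution function of $\mu_x$. The expected $W_1$ error is at most $n^{-1/2}\int\sqrt{F(1-F)}$. By Markov's inequality, this is at most $4\kappa/\sqrt n$ whenever $\mu_x$ has fourth moment at most $\kappa^4$ about some point. Choose the point $\E\|\bar\lambda(x)e_1 + Z\|$. Gaussian concentration and \eqref{eq:h} then allow $\kappa = C + (\sum_l p_l\xi_l(x)^4)^{1/4}$. Its mean over $x \sim \mu$ is at most $C(1+s)$ by Lemma \ref{lem:moments}.
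\end{proof}

The next lemma adapts the shell and chaining arguments of \cite{fournier2015,weed2019,lei2020} to a box with decaying sides and a cap $m$ on the dimension.

\begin{lemma}
\label{lem:chaining}
Let $P$ be a probability measure on $\R^d$ and $D$ a continuous pseudometric. Let $m \ge 3$ and $K, \Lambda \ge 1$, and let $1 = a_1 \ge a_2 \ge \cdots > 0$ with $a_3 \ge a_2^2$. Suppose measurable maps $\Psi_j \colon \R^d \to \R$, $U \colon \R^d \to \R^m$, and $S \colon \R^d \to [1,\infty)$ satisfy $\|S\|_{L^6(P)} \le K$ and, for all $x, x', j$,
\begin{gather*}
D(x,x') \le K\sup_j|\Psi_j(x) - \Psi_j(x')|, \qquad |\Psi_j(x)| \le a_j S(x), \qquad \|U(x)\|_\infty \le S(x),\\
|\Psi_j(x) - \Psi_j(x')| \le \Lambda a_j\big(S(x) \vee S(x')\big)\|U(x) - U(x')\|_\infty.
\end{gather*}
Put $\Lambda_k = 1$ for $k < m$ and $\Lambda_m = \Lambda$. Then the empirical measure of $n$ samples satisfies
\[
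\E W_D(P,\hat P) \le C_K\big(n^{-1/2} + \epsilon\big), \qquad \epsilon = 4\max_{3 \le k \le m}\Lambda_k\Big(\frac{a_1 \cdots a_k}{n}\Big)^{1/k}.
\]
\end{lemma}

\begin{proof}
For $l \ge 0$, let $\Omega_l = \{2^l \le S < 2^{l+1}\}$ and $L = 2^{l+1}$. On $\Omega_l$, set $\tilde\Psi_j = \Psi_j/(2L^2)$ and $\tilde U = U/(2L)$. Then $\tilde U$ lies in a cube of side one. Each $\tilde\Psi_j$ has oscillation at most $a_j$ and is $\Lambda a_j$-Lipschitz with respect to $\tilde U$ in the sup norm. Let $\tilde D(x,x') = \sup_j|\tilde\Psi_j(x) - \tilde\Psi_j(x')|$. Let $N(\delta)$ be the least size of a measurable partition of $\Omega_l$ into sets of $\tilde D$-diameter at most $\delta \le 1$.

If $a_{k+1} \le \delta < a_k$ with $k < m$, cutting the ranges of $\tilde\Psi_1,\ldots,\tilde\Psi_k$ gives $N(\delta) \le \prod_{j \le k}(2a_j/\delta)$. If $\delta < a_m$, first cut the cube into at most $(2\Lambda a_m/\delta)^m$ cubes of side at most $\delta/(\Lambda a_m)$. On each of them, $\tilde\Psi_j$ has oscillation at most $a_j\delta/a_m$, so $\prod_{j \le m}(2a_j/a_m)$ further pieces suffice. Hence $N(\delta) \le (4\Lambda)^m\prod_{j \le m}(a_j/\delta)$ in this case. In particular,
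\[
N(\delta) \le \frac2\delta\Big(1 + \frac{a_2}{\delta}\Big) \quad (a_3 \le \delta \le 1), \qquad N(\delta) \le n\Big(\frac\epsilon\delta\Big)^3 \quad (\epsilon \le \delta < a_3).
\]
Let $\delta_i = 2^{-i}$, and let $I$ be the largest $i \ge 0$ with $\delta_i \ge \epsilon$, or $I = 0$ if there is none. Then $\delta_I \le 2\epsilon$ and
\begin{equation}
\label{eq:entropysum}
\sum_{i=1}^I \delta_i\sqrt{N(\delta_i)} \le C\big(1 + \sqrt{a_2}\log(2/a_3) + \epsilon\sqrt n\big) \le C\big(1 + \epsilon\sqrt n\big),
\end{equation}
where we used $a_3 \ge a_2^2$.

By Kantorovich-Rubinstein duality, $W_D(P,\hat P) = \sup_f (P - \hat P)f$ over functions that are 1-Lipschitz for $D$. Normalize $f$ to vanish at a fixed point where $S \le K$. Then $|f| \le C_K L$ on $\Omega_l$. Choose a representative of each cell of the partitions at the scales $\delta_0,\ldots,\delta_I$. For $x \in \Omega_l$, let $x^{(I)}$ represent the level-$I$ cell of $x$, and recursively let $x^{(i-1)}$ represent the level-$(i-1)$ cell of $x^{(i)}$. Write
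\[
f(x) = \big[f(x) - f(x^{(I)})\big] + \sum_{i=1}^I \big[f(x^{(i)}) - f(x^{(i-1)})\big] + f(x^{(0)}).
\]
The first bracket is at most $2KL^2\delta_I$ in absolute value. The $i$-th bracket in the sum is at most $4KL^2\delta_i$ in absolute value and depends only on $x^{(i)}$, which takes at most $N(\delta_i)$ values. The point $x^{(0)}$ does not depend on $x$.

Any partition of $\Omega_l$ into $N$ fixed sets $B$ satisfies $\E\sum_B|P(B) - \hat P(B)| \le \sqrt{NP(\Omega_l)/n}$. With \eqref{eq:entropysum}, this gives
\[
\E\sup_f\big|(P - \hat P)(f1_{\Omega_l})\big| \le C_K L^2\sqrt{P(\Omega_l)}\,\big(n^{-1/2} + \epsilon\big).
\]
Since $P(\Omega_l) \le K^6 2^{-6l}$, the sum over $l$ converges.
\end{proof}

\begin{lemma}
\label{lem:laplace}
If $w \in \mathbb C$ and $\Re w \ge 4|w|^2$, then $|G_x(w) - G_{x'}(w)| \le e^{2d\Re w}D(x,x')$.
\end{lemma}

\begin{proof}
The assumption implies $|w| \le 1/4$. Put $z = w/(1 - 2w)$. Then
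\[
\Re z = \frac{\Re w - 2|w|^2}{|1 - 2w|^2} \ge 2|z|^2,
\]
so $\varrho \mapsto e^{-z\varrho^2}$ is 1-Lipschitz on $\R$. The Gaussian integral $\E e^{-z\|v + Z\|^2} = (1 - 2w)^{d/2}e^{-w\|v\|^2}$ shows that
\[
G_x(w) = (1 - 2w)^{-d/2}\int e^{-z\varrho^2}\,\mathrm{d}\mu_x(\varrho).
\]
It remains to use $|1 - 2w| \ge 1 - 2\Re w \ge e^{-4\Re w}$.
\end{proof}

\begin{lemma}
\label{lem:volume}
(a) Let $B \subset \R^k$ be measurable. Suppose that for each $j \in [k]$ and $y \in B$, the set $\{y_j' : y' \in B,\ y_l' = y_l \text{ for all } l > j\}$ has outer measure at most $\ell_j$. Then $B$ has volume at most $\ell_1 \cdots \ell_k$.

(b) Suppose $\mu$ has the component $N(0,I_d)$ with weight $p_0$. Let $E \subset \R^d$ and $\kappa = p_0\P(Z \in E) > 0$. Suppose that $\P(Z \in B) \le (L\epsilon)^k$ for every $\epsilon > 0$ and every Borel $B \subset E$ of $D$-diameter at most $\epsilon$. Then every $n$-point space $\nu$ satisfies
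\[
\T_1(\mu,\nu) \ge \int\min_y W_1(\mu_x,\nu_y)\,\mathrm{d}\mu(x) \ge \frac{\kappa^2}{8L}\,n^{-1/k}.
\]
\end{lemma}

\begin{proof}
For (a), the last coordinate ranges over a set of outer measure at most $\ell_k$, and every slice satisfies the hypothesis in dimension $k-1$. Apply Fubini's theorem and induction.

For (b), take $\epsilon = L^{-1}(\kappa/(2n))^{1/k}$. The at most $n$ sets $\{x \in E : W_1(\mu_x,\nu_y) \le \epsilon/2\}$ have $D$-diameter at most $\epsilon$. So their union has Gaussian measure at most $\kappa/2 \le \P(Z \in E)/2$. The rest of $E$ has $\mu$-measure at least $\kappa/2$, and the integral is at least $\kappa\epsilon/4$.
\end{proof}

\begin{lemma}
\label{lem:cumulants}
Let $p = 1/(1 + e^{\pi/\sqrt3})$ and $\log(1 - p + pe^z) = \sum_{i \ge 1} g_i z^i$. Then $g_1 = p$ and $12^{-i} \le |g_i| \le 1$ for all $i \ge 2$.
\end{lemma}

\begin{proof}
The entire function $1 - p + pe^z$ has order one and simple zeros $z_a = \pi/\sqrt3 + (2a+1)\pi\ii$, $a \in \mathbb Z$. Hadamard's factorization gives $g_i = -\frac1i\sum_a z_a^{-i}$ for $i \ge 2$. The two nearest zeros are $\varrho e^{\pm\ii\pi/3}$, with $\varrho = 2\pi/\sqrt3 \in (3,4)$. They contribute $2\varrho^{-i}\cos(i\pi/3)$ to the sum, which has absolute value in $[\varrho^{-i}, 2\varrho^{-i}]$. The remaining zeros contribute at most
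\[
2\varrho^{-i}\sum_{a \ge 1}\frac{\varrho^2}{(2a+1)^2\pi^2} = \frac83\Big(\frac{\pi^2}{8} - 1\Big)\varrho^{-i} \le \frac23\varrho^{-i}.
\]
Hence $\varrho^{-i}/(3i) \le |g_i| \le 8\varrho^{-i}/(3i)$.
\end{proof}

\begin{lemma}
\label{lem:interpolation}
Let $\Gamma \subset \mathbb C$ contain a point of every modulus in $[0,1]$. Every coefficient of a polynomial $Q$ of degree at most $N \ge 1$ has absolute value at most $(4e)^N\sup_\Gamma|Q|$.
\end{lemma}

\begin{proof}
Choose $\omega_a \in \Gamma$ with $|\omega_a| = a/N$ for $0 \le a \le N$, so that $|\omega_a - \omega_{a'}| \ge |a - a'|/N$. On the unit circle, Lagrange interpolation gives
\[
|Q| \le \sup_\Gamma|Q|\sum_{a=0}^N\frac{(2N)^N}{a!\,(N-a)!} = \frac{(4N)^N}{N!}\sup_\Gamma|Q| \le (4e)^N\sup_\Gamma|Q|.
\]
Cauchy's estimate completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{catalano2024}
M.~Catalano and H.~Lavenant. Hierarchical integral probability metrics: A distance on random probability measures with low sample complexity. arXiv:2402.00423, 2024.

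\bibitem{doss2023}
N.~Doss, Y.~Wu, P.~Yang, and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 51, 2023.

\bibitem{dubey2024}
P.~Dubey, Y.~Chen, and H.-G. M\"uller. Metric statistics: Exploration and inference for random objects with distance profiles. \emph{Annals of Statistics}, 52, 2024.

\bibitem{dudley1969}
R.~M. Dudley. The speed of mean Glivenko-Cantelli convergence. \emph{Annals of Mathematical Statistics}, 40, 1969.

\bibitem{fournier2015}
N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probability Theory and Related Fields}, 162, 2015.

\bibitem{ghosal2001}
S.~Ghosal and A.~W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics}, 29, 2001.

\bibitem{hur2023}
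Y.~Hur and Y.~Khoo. Robust point matching with distance profiles. arXiv:2312.12641, 2023.

\bibitem{hur2026}
Y.~Hur, Y.~Khoo, and J.~Wang. Distance profile distance hierarchy for Gromov-Wasserstein. arXiv:2612.37398, 2026.

\bibitem{kato2026}
K.~Kato and B.~Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

\bibitem{lei2020}
J.~Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. \emph{Bernoulli}, 26, 2020.

\bibitem{leung2026}
P.~K. Leung, R.~Okada, and S.~L.-H. Wong. The rate of convergence of empirical $(p,q)$-Gromov-Wasserstein distances. arXiv:2611.26499, 2026.

\bibitem{memoli2011}
F.~M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Foundations of Computational Mathematics}, 11, 2011.

\bibitem{memoli2022}
F.~M\'emoli and T.~Needham. Distance distributions and inverse problems for metric measure spaces. \emph{Studies in Applied Mathematics}, 149, 2022.

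\bibitem{pisier1986}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem{weed2019}
J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.

\bibitem{wu2020}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 2020.

\bibitem{zhang2024}
Z.~Zhang, Z.~Goldfeld, Y.~Mroueh, and B.~K. Sriperumbudur. Gromov-Wasserstein distances: Entropic regularization, duality and sample complexity. \emph{Annals of Statistics}, 52, 2024.

\end{thebibliography}

\end{document}
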